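\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{fact}{\textbf{Fact}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}
\title{Robust Sensing of Restless Channels: A Case Where Near-Logarithmic Strict Regret Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user senses one of $N\in\{2,3\}$ channels in each slot. When the channels are independent two-state Markov chains with a common unknown transition matrix, one of two round-robin rules is optimal, and Dai, Gai, Krishnamachari and Zhao showed how to learn it with regret $O(G(n)\log n)$ for any diverging $G$. We determine how far this rate can be improved by a policy that also tolerates a failure of the model. Call a policy robust if, without knowing the horizon, it has expected regret $o(n)$ against both rules, uniformly over all channel sequences fixed in advance. For transition matrices with positive entries and nonzero correlation, we give a complete answer. With two channels, or with positive correlation, the best regret of a robust policy is $\Theta(\log n)$. With three negatively correlated channels, every robust policy has regret $\omega(\log n)$ on every such matrix, and $O(G(n)\log n)$ is attainable for every diverging $G$. In this case the factor $G$ can be slowed at will but never removed. Ordinary bandits have no such conflict between stochastic and adversarial guarantees. The proof uses a coupling that conceals a better trajectory from all nearly myopic users at once.
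\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{estless} multi-armed bandits~\cite{Whittle} describe a player who chooses among arms that keep evolving while they are not played. In the non-Bayesian version the law of the arms is unknown. The player is judged by \emph{strict regret}, the expected loss against the best policy that knows this law.

Dai, Gai, Krishnamachari and Zhao~\cite{Dai} studied the case in which the optimal policy always belongs to a short known list. Their example is spectrum sensing over $N=2$ or $3$ identical two-state Markov channels. The list has two members: a rule $\pi_1$ that leaves a channel after a failure, and a rule $\pi_2$ that leaves it after a success. Their meta-policy compares the rewards of the two rules. Its regret after $n$ slots is $O(G(n)\log n)$, where $G$ may diverge as slowly as one likes.

This bound can be lowered by trusting the model. The statistics seen under one rule identify the sign of the correlation, so the inferior rule need not be tried again. A user who reasons in this way is unprotected when the model is wrong, since the neglected rule may then earn a linear amount more. We ask how far the bound can be lowered if the user keeps a weak form of protection: sublinear expected regret against the two rules, uniformly over all channel sequences fixed in advance, with no knowledge of the horizon. We call such a policy \emph{robust}.

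For ordinary bandits this protection is compatible with logarithmic regret~\cite{AuerChiang,Zimmert}. We show that here the answer depends on the number of channels and the sign of the correlation. For every transition matrix with positive entries and nonzero correlation, the optimal strict regret of robust policies is as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & positive correlation & negative correlation\\ \hline
$N=2$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
$N=3$ & $\Theta(\log n)$ & near-logarithmic
\end{tabular}
\end{center}
Near-logarithmic means that regret divided by $\log n$ must tend to infinity, and can be made to do so arbitrarily slowly. This is exactly the family of rates in~\cite{Dai}. The lower bounds hold on each individual matrix, even for a robust policy designed for that matrix. The upper bounds are attained by one policy that does not know the matrix.

\section{Related Work}
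\subsection{Learning Within a Markov Model}
The round-robin structure of myopic sensing, and its optimality for $N=2,3$, are due to Zhao \emph{et al.}~\cite{Zhao} and Ahmad \emph{et al.}~\cite{Ahmad}. Lemma~\ref{lem:gap} below is a quantitative form of that optimality. Filippi \emph{et al.}~\cite{Filippi} gave a model-based algorithm for a known horizon, with logarithmic regret when the parameters are separated from the boundary between policies. Ortner \emph{et al.}~\cite{Ortner} obtained strict regret $\tilde O(\sqrt n)$ for general irreducible arms, and Barak \emph{et al.}~\cite{Barak} give logarithmic bounds for learning the myopic policy. These guarantees all assume that the arms are Markov.

\subsection{Guarantees Beyond the Model}
Bubeck and Slivkins~\cite{Bubeck} introduced bandit algorithms that are good on both stochastic and arbitrary rewards. Auer and Chiang~\cite{AuerChiang} reached logarithmic stochastic regret in this setting. Zimmert and Seldin~\cite{Zimmert} combined it with $O(\sqrt n)$ regret on fixed sequences, without knowing the horizon. The closest lower bound we know is in~\cite{AuerChiang}, where logarithmic stochastic regret is shown to exclude $\tilde O(\sqrt n)$ expected regret against an \emph{adaptive} adversary. Amir \emph{et al.}~\cite{Amir} prove a trade-off for algorithms that attain the minimax rate under switching costs. Our lower bound uses fixed sequences, has no switching costs, and excludes every sublinear rate.

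Super-logarithmic lower bounds are also known when the reward distributions have unknown scale~\cite{Ashutosh}, and for Markovian bandits with unobserved states under a single-arm benchmark~\cite{Hira}. There the obstacle is a rare event that makes a poor arm good. Our obstacle is that a user who interrupts a rule loses track of where that rule would be. Feige, Koren and Tennenholtz~\cite{FKT} identified this difficulty for general stateful policies in the purely adversarial setting. We use their algorithm as a fallback.

\section{An Approach to the Lower Bound}
Suppose that $N=3$ and $\pi_2$ is optimal. A robust user must leave the trajectory of $\pi_2$ from time to time, or $\pi_1$ could overtake it unseen. After one departure, the adversary can keep the user uncertain about where that trajectory is. It can then add rewards along the trajectory during a short interval, of length proportional to the current time, in which the user takes no costly action. A user with logarithmic regret leaves such intervals open.

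The main difficulty is that some deviations are almost free. After a long stay on one channel, the other two look nearly alike, so the user can reverse the round-robin order at negligible cost. The added rewards must remain hidden from every user who does this. Lemma~\ref{lem:tracks} achieves this by coupling the two orders so that they share every long stay.

\section{Spectrum Access When the Model May Fail}
The channels are indexed modulo $N\in\{2,3\}$. A \emph{table} $S$ specifies a state $S_i(t)\in\{0,1\}$ for every channel $i$ and slot $t\ge1$. In slot $t$ the user senses channel $a(t)$, and observes and earns $y_t=S_{a(t)}(t)$. A policy may use a random seed, independent of the table, and does not know the horizon. Its total reward in $n$ slots is $Y^\pi(n)$.

Put $d_t=(-1)^t$. The two rules of~\cite{Dai} start on channel $0$ and move by
\begin{align*}
\pi_1:&\quad a(t+1)=a(t)+1-y_t,\\
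\pi_2:&\quad a(t+1)=a(t)+d_ty_t .
\end{align*}
The \emph{trajectory} of a rule is the sequence of channels it senses when followed from slot $1$. A policy $\pi$ is \emph{robust} if
\begin{equation}\label{eq:robust}
\limsup_{n\to\infty}\frac1n\sup_S\Big(\max_{i=1,2}Y^{\pi_i}(n)-\E Y^\pi(n)\Big)\le0 .
\end{equation}
By averaging, \eqref{eq:robust} also bounds the expected loss against either rule on a random table.

In the \emph{Markov model} the channels are independent stationary chains with transition matrix $\bP=(p_{ij})$. We assume throughout that $p=\min_{ij}p_{ij}>0$. Let $\lambda=p_{11}-p_{01}$ and $T(x)=p_{01}+\lambda x$. The optimal policy $\pi^*$ is $\pi_1$ if $\lambda\ge0$ and $\pi_2$ otherwise~\cite{Zhao,Ahmad}. The strict regret is
\[
R(\bP,n)=\E Y^{\pi^*}(n)-\E Y^\pi(n).
\]
It is zero for all policies if $\lambda=0$, so we assume $\lambda\ne0$. The letters $c,C$ denote positive constants that depend only on $\bP$ and $N$ and may change from line to line.

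The belief $\omega_i(t)\in[p,1-p]$ is the probability that $S_i(t)=1$ given the user's past. The next belief is $T(y_t)$ for the sensed channel and $T(\omega_i(t))$ for the others. For an interval $I$ of slots, define
\[
g_t=\max_i\omega_i(t)-\omega_{a(t)}(t),\qquad \Gamma(I)=\sum_{t\in I}\E g_t ,
\]
with the expectation taken in the Markov model.

When a rule senses channel $a$, we list the channels in the order $(a,a+1,a+2)$ for $\pi_1$ and $(a,a-d_t,a+d_t)$ for $\pi_2$. For $N=2$ the last entry is omitted. Under $\pi^*$ the beliefs in this list are always non-increasing, so $g_t=0$ (see the Appendix).

\section{Policy Construction}
Algorithm~\ref{alg} follows an incumbent rule $\pi_j$ and measures its mean reward $u$. At random times it tests whether the other rule earns less than $u-\gamma$. The margin $\gamma$ is halved whenever these tests take too long. The lead built up by the margin pays for late detection of a change, so for a given margin a bounded number of tests per epoch suffices on average. Random testing with a fallback follows~\cite{Bubeck,AuerChiang}, and the use of the lead is in the spirit of~\cite{AuerChiang}.

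When $N=3$ and $j=2$, the policy also restarts the incumbent on a random channel. This is the only use of $G$. The fallback comes from the following result.

\begin{fact}[{\cite[Theorem 1]{FKT}}]\label{fact:fkt}
Given a fixed finite set of deterministic finite-state policies and a horizon $b$, there is an algorithm with bandit feedback whose expected regret against the best of them is $O(b\log\log b/\log^{1/4}b)$ on every sequence of rewards in $[0,1]$ fixed in advance.
\end{fact}

We apply it to the two rules started from each of the $N$ channels. In the algorithm, \textsc{Shrink} means: while $\gamma\ge2/k$, halve $\gamma$. The counter is reset to zero whenever $\gamma$ is halved.

\begin{algorithm}[ht]
\caption{Robust Sensing Policy}\label{alg}
\begin{algorithmic}[1]
\State Play $\pi_1$ before slot $2^{20}$. Set $j=1$, $\gamma=1$, counter $=0$.
\For{epochs $k=20,21,\dots$}
\State Set $n_k=2^k$, $b=2^{\lfloor k/2\rfloor}$, $G_k=\min\{G(n_k),k\}$. Split $[n_k,2n_k)$ into frames of $b$ slots.
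\State Play $\pi_j$ for one frame. Set $j=1$ if the empirical lag-one covariance of its rewards is nonnegative, and $j=2$ otherwise. If $j$ changed, \textsc{Shrink}.
\State Play $\pi_j$ for one frame, and let $u$ be its mean reward.
\For{each remaining frame}
\If{$\gamma<1/k$ or this epoch has had an alarm}
\State Run the algorithm of Fact~\ref{fact:fkt} afresh.
\Else\ (the frame is \emph{active})
\State Make it a \emph{test} frame with probability $24b/(\gamma n_k)$. If $(N,j)=(3,2)$, make it a \emph{restart} frame on a disjoint event of probability $G_kb/n_k$.
\State In a test frame, draw a slot and a channel uniformly, and play $\pi_{3-j}$ from there, adding one to the counter in each slot. Stop when the mean reward of the test is below $u-\gamma$, the frame ends, or the counter reaches $k/\gamma^2$. If the counter reaches $k/\gamma^2$, halve $\gamma$. Play $\pi_j$ in the other slots.
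\State In any other active frame play $\pi_j$, from a uniform channel if it is a restart frame. If the mean reward differs from $u$ by more than $1/k$, raise an alarm and \textsc{Shrink}.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
\begin{theorem}\label{thm:upper}
Let $N\in\{2,3\}$, and let $G\ge1$ be non-decreasing and divergent. Algorithm~\ref{alg} is robust. For every $\bP$ with positive entries there is a constant $Z$ such that, for all $n\ge2$,
\[
R(\bP,n)\le\begin{cases}Z\,G(n)\ln n&\text{if $N=3$ and $p_{11}<p_{01}$,}\\ Z\ln n&\text{otherwise.}\end{cases}
\]
\end{theorem}

The proof needs one more fact and two lemmas. Under either rule, let $X_t\in\{0,1\}^N$ be the list of channel states in the order of that rule. As in~\cite{Dai}, this is a Markov chain whose first coordinate is $y_t$. Its transition matrix $H$ is positive. The Poisson equation and the Azuma--Hoeffding inequality give the following standard statement.

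\begin{fact}\label{fact:chain}
For rule $\pi_i$ there are a constant $U_i$ and a bounded function $h$ with $y_t=U_i+h(X_t)-(Hh)(X_t)$. From any initial state, the mean and the empirical lag-one covariance of $m$ consecutive rewards are within $x$ of their stationary values, except with probability $Ce^{-cmx^2}$.
\end{fact}

Under both rules the stationary covariance has the sign of $\lambda$. Indeed, under $\pi_1$ the success probability is $T(1)$ after a success and $T(z)$ after a failure, for some $z\in[p,1-p]$. Under $\pi_2$ these probabilities are of the form $T(z)$ and $T(0)$.

The first lemma says that every departure from the myopic choice is paid for. It is proved in the Appendix.

\begin{lemma}\label{lem:gap}
Every policy has $R(\bP,n)\ge(1-|\lambda|)\,\Gamma([1,n])$.
\end{lemma}

The suboptimal rule has $g_t\ge p|\lambda|$ for all $t\ge2$. Hence $\Delta=|U_1-U_2|>0$. We write $U^*=\max\{U_1,U_2\}$.

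The second lemma says that, with one exception, the starting channel hardly matters. The argument for $\pi_1$ is from~\cite{Ahmad}.

\begin{lemma}\label{lem:forget}
Let $(N,i)\ne(3,2)$. On any table and any interval, two runs of $\pi_i$ from different channels earn totals within $N-1$ of each other.
\end{lemma}
\begin{IEEEproof}
For $\pi_1$, lift the positions to the integers, so that each failure adds one. Runs that meet stay together, so the difference of the two positions starts in $[1,N-1]$ and stays in $[0,N]$. For $\pi_2$ and $N=2$, the runs earn the same until the first slot in which the channels differ, and coincide afterwards.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\emph{Robustness.} Fix a table, a horizon $n$ and a rule $\pi_i$. Let $r(F)$ be the reward of its trajectory in frame $F$. We bound the loss against $\pi_i$ in each epoch with $n_k\le n$. All $o(\cdot)$ terms are uniform in the table.

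An epoch has at most $24k$ test frames in expectation. These, the first two frames, the frame of an alarm and a frame cut by the horizon cost $o(n_k)$. So do the fallback frames, by Fact~\ref{fact:fkt}. In every other frame the user earns at least $(u-1/k)b$.

Suppose $j=i$. If $(N,i)\ne(3,2)$, Lemma~\ref{lem:forget} bounds the remaining loss by $2n_k/b$. Otherwise, each active frame with $r(F)>(u+1/k)b$ raises an alarm with probability at least $G_kb/(3n_k)$, through a restart on the trajectory. The expected number of such frames is at most $3n_k/(G_kb)$. The remaining loss is then at most $2n_k/k+3n_k/G_k=o(n_k)$.

Suppose $j\ne i$, and let $F$ be an active frame that starts with margin $\gamma_F$. Call a slot of $F$ \emph{good} if the trajectory of $\pi_i$ has mean reward at least $u-\gamma_F$ on every subinterval of $F$ that starts at this slot. We use the rising-sun argument. Scan $F$ from the left, advancing by one at a good slot and otherwise skipping a subinterval of mean below $u-\gamma_F$. Since $u-\gamma_F\ge-1$, this gives
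\[
r(F)\le(u-\gamma_F)b+2m(F)+2k^3,
\]
where $m(F)$ counts the good slots outside the last $k^3$ slots of $F$. Let $J_k$ indicate that $j\ne i$ in epoch $k$. Combining the cases, the expected loss of the epoch is at most
\begin{equation}\label{eq:epoch}
\E\Big[J_k\sum_{F\text{ active}}\big(2m(F)-\gamma_Fb\big)\Big]+o(n_k),
\end{equation}
where the sum is over frames completed by time $n$.

A test that starts on the trajectory at one of the $m(F)$ slots halves the margin, because $k/\gamma_F^2\le k^3$. The conditional expected decrease of the margin in $F$ is therefore at least
\[
\frac{\gamma_F}2\cdot\frac{24b}{\gamma_Fn_k}\cdot\frac{m(F)}{3b}=\frac{4m(F)}{n_k}.
\]
Let $\gamma_k$ be the margin after the second frame of epoch $k$. The total later decrease is at most $\gamma_k$, so the terms $2m(F)$ contribute at most $n_{k-1}\E[J_k\gamma_k]$ to \eqref{eq:epoch}.

Let $k>20$. If $j$ changed in epoch $k$, or epoch $k-1$ used the fallback, then $\gamma_k\le2/(k-1)$. Otherwise $J_k=J_{k-1}$, and all but two frames of epoch $k-1$ were active with margin at least $\gamma_k$. In both cases $n_{k-1}J_k\gamma_k$ is cancelled, up to $o(n_k)$, by the negative terms of \eqref{eq:epoch} for epoch $k-1$. Summing over epochs proves \eqref{eq:robust}.

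\emph{Strict regret.} Call epoch $k$ \emph{faulty} if it selects the wrong rule, or if a non-test frame assigned to $\pi^*$ has mean reward more than $1/(2k)$ away from $U^*$. By Fact~\ref{fact:chain}, this has probability at most $C2^ke^{-cb/k^2}\le Ce^{-k^2}$. For $k>20$, an alarm or a change of $j$ requires epoch $k$ or $k-1$ to be faulty.

We claim that, for each $\gamma\in\{1,\frac12,\frac14,\dots\}$,
\begin{equation}\label{eq:margin}
\PP\{\text{the margin ever falls below }\gamma\}\le Ce^{-c/\gamma^2}.
\end{equation}
We may assume that $\gamma$ is small, and in particular $\gamma\le\Delta/4$. The value $\gamma$ is used in tests, or halved, only in epochs $k\ge1/\gamma$. Except with probability $Ce^{-c/\gamma^2}$, no epoch $k\ge1/\gamma-1$ is faulty. It remains to bound the time spent on tests in epochs with the correct rule and $|u-U^*|\le\Delta/4$.

In such an epoch, the threshold $u-\gamma$ exceeds the stationary mean of the tested rule by at least $\Delta/2$. By Fact~\ref{fact:chain}, the length $\tau$ of a test satisfies $\E[e^{\theta\tau}\mid\text{past}]\le2$ for some $\theta=\theta(\bP)>0$. Let $M_k$ be the total length of these tests at margin $\gamma$ up to epoch $k$. Multiplying over frames gives $\E e^{\theta M_k}\le e^{24k/\gamma}$, so
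\[
\PP\{M_k\ge k/\gamma^2\}\le\exp(24k/\gamma-\theta k/\gamma^2).
\]
Summing over $k$ proves \eqref{eq:margin}.

By time $n$, at most $\gamma^{-2}\log_2n$ slots are spent on tests at margin $\gamma$. By \eqref{eq:margin}, the expected total test time is $O(\ln n)$. Epoch $k$ uses the fallback or a wrong incumbent with probability at most $Ce^{-ck^2}$, so these take $O(1)$ slots in expectation.

All other slots form uninterrupted runs of $\pi^*$. A new run begins only at a bounded number of places per epoch, after a test, or at a restart. Telescoping the identity in Fact~\ref{fact:chain} bounds the expected loss in these slots, relative to $U^*$ per slot, by $C$ times the expected number of runs. The same identity gives $\E Y^{\pi^*}(n)\le nU^*+C$. The expected number of restarts is at most $G(n)\log_2n$. It is $O(1)$ unless $N=3$ and $\pi^*=\pi_2$.
\end{IEEEproof}

\section{Lower Bounds}
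Our main result shows that both rates in Theorem~\ref{thm:upper} are optimal.

\begin{theorem}\label{thm:lower}
Let $N\in\{2,3\}$, and let $\bP$ have positive entries and $p_{11}\ne p_{01}$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that every robust policy satisfies $\liminf_nR(\bP,n)/\ln n\ge c$.
\item[(b)] If $N=3$ and $p_{11}<p_{01}$, every robust policy satisfies $R(\bP,n)/\ln n\to\infty$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. Fix a policy and a slot $s$. Let $Q$ be the law of the rewards of $\pi^*$ when it is started in slot $s$ on fresh stationary channels. The \emph{record} up to $s'$ consists of the seed, the whole table before $s$, and the observations in $[s,s')$. Let $\PP$ be its law in the Markov model. Let $\QQ$ be its law when the table is Markov before $s$ and the later observations are drawn independently from $Q$, whatever the user senses.

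The first lemma says that it costs regret to tell these laws apart.

\begin{lemma}\label{lem:kl}
There is $C_0=C_0(\bP)$ such that every event $E$ of the record up to $s'$ with $\PP(E)>0$ satisfies
\[
\QQ(E)\ge\exp\Big(-C_0\,\frac{1+\Gamma([s,s'))}{\PP(E)}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Under $\QQ$, the conditional probability $m_t\in[p,1-p]$ of a success is the largest entry of a virtual belief vector. This vector is updated by replacing its largest entry with $y_t$ and applying $T$ to all entries. Let $e_t$ be the maximum-norm distance between the sorted virtual vector and the user's sorted beliefs. Deleting $\omega_{a(t)}(t)$ instead of the largest belief changes one remaining entry by $g_t$. Sorting does not increase distances, so $e_{t+1}\le|\lambda|(e_t+g_t)$. Hence
\[
\sum_te_t\le\frac{1+\sum_tg_t}{1-|\lambda|}.
\]
Under $\PP$, the probability of a success given the record so far is within $|\lambda|^{t-s}$ of $\omega_{a(t)}(t)$. It is thus within $|\lambda|^{t-s}+g_t+e_t$ of $m_t$. The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(m_t)$ is at most $|x-m_t|/p^2$. The chain rule gives $D(\PP\|\QQ)\le C(1+\Gamma([s,s')))$. Finally, $D(\PP\|\QQ)\ge\PP(E)\ln(1/\QQ(E))-\ln2$.
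\end{IEEEproof}

Let $\sigma$ be the symbol on which $\pi^*$ stays: $\sigma=1$ for $\pi_1$ and $\sigma=0$ for $\pi_2$. A move has \emph{orientation} $+$ if it goes in the direction that $\pi^*$ uses in that slot, and $-$ otherwise. For $N=2$ all moves have orientation $+$. Given an integer $L$, the user \emph{conforms} on an interval $I$ if, within $I$,
\begin{itemize}
\item it stays after observing $\sigma$ and moves otherwise, and
\item two successive moves have the same orientation unless at least $2L$ stays lie between them.
\end{itemize}

\begin{lemma}\label{lem:conform}
Let $\zeta=p|\lambda|^{2L+1}$. In the Markov model, the user fails to conform on $I$ with probability at most $\Gamma(I)/\zeta$.
\end{lemma}
\begin{IEEEproof}
We show that a violation forces $g_t\ge\zeta$ for some $t\in I$. The channel just sensed has belief $T(y)$, and each other channel has belief $T(z)$ with $z\in[p,1-p]$. A wrong decision to stay or move therefore gives $g_t\ge p|\lambda|$.

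Now let $N=3$. Suppose the user leaves channel $x$ on seeing $1-\sigma$, spends $\ell\le2L$ slots on a second channel, and moves again. The belief of $x$ minus that of the third channel is then $\lambda^{\ell+1}(1-\sigma-z)$ with $z\in[p,1-p]$. Its absolute value is at least $\zeta$. It is positive exactly when $\lambda<0$ and $\ell$ is odd, which is exactly when keeping the orientation leads back to $x$.
\end{IEEEproof}

We next cut the law $Q$ into conditionally independent pieces. Let $H$ be the matrix of the chain $X_t$ under $\pi^*$, and let $\mathbf J$ be the stochastic matrix with equal entries. For small $\delta>0$ we have $H=H_1H_2$ with the positive stochastic matrices
\[
H_1=(1-\delta)\mathbf I+\delta\mathbf J,\qquad H_2=\frac{H-\delta\mathbf JH}{1-\delta}.
\]
So we may insert an intermediate state $V_t$ between $X_t$ and $X_{t+1}$. Divide the slots from $s$ onward into \emph{blocks} of length $L$. Call the values of $V_t$ at the ends of the blocks the \emph{skeleton}.

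Given the skeleton, the reward words of the blocks are independent. Denote their laws on $\{0,1\}^L$ by $\mu_1,\mu_2,\dots$. Flipping the first coordinate of one $X_t$ changes only two factors in the probability of a path. Hence there is $\kappa=\kappa(\bP)\in(0,1)$, independent of $L$, such that
\begin{equation}\label{eq:flip}
\mu_i(w')\ge\kappa\,\mu_i(w)\quad\text{if $w,w'$ differ in one place.}
\end{equation}
From now on $L$ is a multiple of $3$ with $L\ge4+2/\kappa^2$.

\emph{The two tracks.} Starting from a common channel at the beginning of a block, we build two paths $B^+$ and $B^-$, together with the table entries along them. Each path stays on $\sigma$, and otherwise moves with its own orientation. In block $i$ their words are drawn as follows.

If the tracks start the block on the same channel, both receive the same word, drawn from $\mu_i$. This is always the case for $N=2$.

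If they start apart, consider the words that bring one track to the starting channel of the other as follows. For $\pi_2$, the word has a single $1$, in a slot with $d_t\equiv B^--B^+$. For $\pi_1$, it has a single run of zeros, of length $(B^--B^+)\bmod3$. Let $\mathcal V$ be the set of these words that end in $\sigma^3$. The same set serves both tracks, and $|\mathcal V|\ge(L-4)/2$. By \eqref{eq:flip}, $\mu_i(\mathcal V)\ge\mu_i(\sigma^L)$. Choose a measure $\nu\le\mu_i$ on $\mathcal V$ of total mass $\mu_i(\sigma^L)$, and assign the pair of words the probabilities
\begin{equation}\label{eq:couple}
\begin{aligned}
(\sigma^L,v)\text{ and }(v,\sigma^L)&:\ \nu(v)\text{ each},&&v\in\mathcal V,\\
(w,w)&:\ \mu_i(w)-\nu(w),&&w\ne\sigma^L .
\end{aligned}
\end{equation}

Both marginals are $\mu_i$. The tracks receive the same bit whenever they share a channel, so the entries are well defined. Call a block \emph{special} if some track receives $\sigma^L$. The tracks are together during the last three slots of a special block and at the start of the next block. In all other blocks they receive equal words.

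\begin{lemma}\label{lem:tracks}
Run the two tracks on an interval $I$ of whole blocks, and fill the entries off the tracks in any way. Fix the skeleton, the seed and the history before $I$, and suppose that the user begins $I$ on the starting channel of the tracks. Let $y$ be a sequence of observations on which the user conforms on $I$, with word $y^{(i)}$ in block $i$. Then the user observes $y$ with probability $\prod_i\mu_i(y^{(i)})$, and on this event it senses only entries on the tracks.
\end{lemma}
\begin{IEEEproof}
As long as the observations agree with $y$, we maintain two properties. If the user has not yet moved in $I$, or has stayed through a whole block since its last move, both tracks are on its channel. Otherwise it is on the track whose orientation is that of its last move.

Suppose the tracks start block $i$ apart. Then the user moved in the previous block, so any move in block $i$ comes after fewer than $2L$ stays. It keeps its orientation and reads the word of one track, determined by its past. By \eqref{eq:couple}, this word has conditional law $\mu_i$. If the word is $\sigma^L$, the other track joins the user.

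Suppose the tracks start block $i$ together. They carry the same word, of law $\mu_i$. The user can choose a new orientation only at its first move or after $2L$ stays. In both cases both tracks are on its channel, so it remains on a track and reads the common word.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $q=e^{-4C_0}$. Choose $L$ so large that
\[
c_1=\frac{qp^3}{6N}-4(1-p)^L>0,
\]
and choose a multiple $m$ of $L$ with $c_1m\ge2$. Let $I=[s,s+ms)$. We show that $\Gamma(I)>\zeta/4$ for all large $s$. Summing over disjoint intervals and applying Lemma~\ref{lem:gap} then proves (a).

Suppose $\Gamma(I)\le\zeta/4$. Divide $I$ into consecutive triples of slots. Let $E$ be the event that the user conforms on $I$ and observes $000$ in at least $p^3|I|/6$ triples. Under $\PP$, each triple is $000$ with conditional probability at least $p^3$. Lemma~\ref{lem:conform} and Azuma's inequality give $\PP(E)\ge1/2$ for large $s$. By Lemma~\ref{lem:kl}, $\QQ(E)\ge q$.

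Take a table that is Markov before $s$. On $I$, run the two tracks from a uniformly random channel. Let $\pi'$ be the rule other than $\pi^*$. An entry off the tracks is $1$ if the trajectory of $\pi'$ senses it, and $0$ otherwise. By Lemma~\ref{lem:tracks}, with probability at least $q/N$ the tracks start on the user's channel and $E$ occurs.

Outside special blocks, $\pi'$ earns $1$ in every slot in which any channel is $1$. It also earns at least $1$ in every triple in which both tracks show $000$. To see this, suppose it earns $000$. If $\pi'=\pi_2$, it stays on one channel, which the moving tracks occupy in at most two of the three slots. If $\pi'=\pi_1$, it visits all $N$ channels, while the tracks stand on at most $N-1$. Either way it senses an entry off the tracks, a contradiction.

A special block spoils $L/3$ triples and lets the user gain at most $L$. The expected number of special blocks is at most $2(1-p)^L|I|/L$. So the expected lead of $\pi'$ over the user on $I$ is at least $c_1|I|\ge2s$. It loses at most $s$ before $I$. This contradicts \eqref{eq:robust} for large $s$.
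\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(b)]
Now $N=3$, $\pi^*=\pi_2$ and $\sigma=0$. Let $A_t$ be the trajectory of $\pi_2$. Fix $L$, and fix an odd integer $K\ge1+8/p^2$. By Lemma~\ref{lem:gap} it suffices to prove that
\[
\Gamma([s,2Ks))\to\infty\qquad(s\to\infty).
\]
Suppose instead that $\Gamma([s,2Ks))\le M$ for arbitrarily large $s$, and consider only such $s$.

\emph{Step 1: the user leaves the trajectory.} Let $t^*$ be the first slot $t\ge s$ with $a(t)\ne A_t$, and let $\rho=\PP\{t^*<Ks\}$. Modify the Markov table by setting every entry off the trajectory to $1$ from slot $s$ on. This changes neither the trajectory nor $t^*$.

On $[s,Ks)$, the rule $\pi_1$ now earns at least as much as $\pi_2$ in each slot. It earns more in each pair of consecutive slots in which $\pi_2$ earns $00$. The user can earn more than $\pi_2$ there only if $t^*<Ks$. So the expected lead of $\pi_1$ over the user after slot $Ks-1$ is at least
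\[
(K-1)s\,(p^2/2-\rho)-s .
\]
Robustness forces $\rho\ge p^2/4$ for large $s$.

\emph{Step 2: an event on which the user is exposed.} Let $c_2=p^{L+3}/8$, and fix an integer $J\ge2M/(c_2\zeta)$. For large $s$, the interval $[Ks,2Ks)$ contains $J$ disjoint intervals of whole blocks, each of length at least $s/J$. One of them, $I=[t_1,t_2)$, has $\Gamma(I)\le M/J$. Let $E$ be the event that
\begin{enumerate}
\item[(i)] $t^*<Ks$ and $a(t^*)-A_{t^*}\equiv d_{t^*}(1-2y_{t^*})\pmod 3$;
\item[(ii)] the user observes $0^L$ in the first block of $I$;
\item[(iii)] the user conforms on $I$;
\item[(iv)] the user observes $0^L$ in at least $p^L|I|/(2L)$ blocks of $I$.
\end{enumerate}
This is an event of the record, because the trajectory earns $y_t$ for $s\le t<t^*$. Exactly one value of $y_{t^*}$ satisfies (i). Hence (i) and (ii) hold together with $\PP$-probability at least $\rho p^{L+1}\ge2c_2$. Condition (iii) fails with probability at most $c_2/2$ by Lemma~\ref{lem:conform}, and (iv) fails with probability $o(1)$ by Azuma's inequality. So $\PP(E)\ge c_2$ for large $s$, and Lemma~\ref{lem:kl} gives
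\begin{equation}\label{eq:QE}
\QQ(E)\ge c_3:=e^{-C_0(1+M)/c_2}.
\end{equation}

We now build a random table. It is Markov before $s$. For the later slots we draw an independent skeleton and proceed in two phases.

\emph{Step 3: losing the trajectory on $[s,t_1)$.} Let $\eta=\kappa^L/2$. By \eqref{eq:flip}, $\mu_i(w)\ge2\eta2^{-L}$ for all $w$. Draw a uniform sign $\chi\in\{\pm1\}$. Each block is independently \emph{noisy} with probability $\eta$.
\begin{itemize}
\item In a block that is not noisy, all channels show one word, drawn from $(\mu_i-\eta2^{-L})/(1-\eta)$.
\item In each slot of a noisy block, channels $A_t$ and $A_t+\chi$ show a common fresh fair bit. The third channel shows an independent fair bit.
\end{itemize}
Every policy observes independent words with laws $\mu_i$, given the skeleton. In particular, the user and $\pi_2$ have the same expected reward in this phase.

Let $\xi_t=1$ if slot $t$ is in a noisy block and its two bits differ, and $\xi_t=0$ otherwise. In a noisy slot, $y_t$ and $\xi_t$ are independent fair bits, whichever channel is sensed. So $\chi$ is independent of the skeleton, the record and $\xi$. Given the skeleton and a record up to $t_1$ that satisfies (i), we have $\xi_{t^*}=1$ with probability at least $\eta2^{-L-1}$.

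Fix such a record and a sequence $\xi$ with $\xi_{t^*}=1$, and compare the two values of $\chi$. Put $e=d_{t^*}(1-2y_{t^*})$ and $x=A_{t^*}+d_{t^*}y_{t^*}$. By (i), the user senses $A_{t^*}+e$.
\begin{itemize}
\item If $\chi=e$, the trajectory earns $y_{t^*}$. The pair $(A_t,A_t+\chi)$ moves to $(x,x+e)$.
\item If $\chi=-e$, the trajectory earns $1-y_{t^*}$. The pair moves to $(x+e,x)$.
\end{itemize}
From then on the unordered pair evolves identically in the two cases, and its members move together. So the two values of $\chi$ give different values of $A_{t_1}$, while $a(t_1)$ is the same. Therefore, given the skeleton and any record up to $t_1$ satisfying (i),
\begin{equation}\label{eq:lost}
a(t_1)\ne A_{t_1}\ \text{ with probability at least }\eta2^{-L-2}.
\end{equation}

\emph{Step 4: rewarding the trajectory on $I$.} Start the two tracks on a channel chosen uniformly from the two that differ from $A_{t_1}$. If the first block is not special, let all channels copy the bits of $B^+$ throughout $I$. Otherwise draw the tracks on all of $I$ first, and then fill in the table as follows.

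In a block that is not special, all channels show the common word of the tracks. The offset $A_t-B^+_t$ is then constant.

In a special block, all entries off the tracks are $0$, except those named below. Suppose the tracks start apart. One of them moves, in a slot $t$ with $d_t\equiv B^--B^+$.
\begin{itemize}
\item If $B^-$ moves, we require the trajectory to start the block on the channel of $B^-$. It receives the same $1$ and moves the opposite way, to the third channel.
\item If $B^+$ moves, we require the trajectory to start on the third channel, and give it a $1$ in the same slot. It moves to the channel that $B^+$ has just left.
\end{itemize}
If the tracks start together, we require only that the trajectory start elsewhere. In every case, the last three slots begin with both tracks on one channel and the trajectory on one of the other two.

In one of the first two of these slots, $d_t$ points from the trajectory to the other free channel. Give it a $1$ in that slot. In the next slot we may give it another $1$, which moves it back. We can thus end the block with either nonzero offset $A_t-B_t^+$. This offset persists until the next special block, and we choose it to meet the requirement there. The requirement in the first block holds by the choice of the starting channel.

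In this table, $\pi_2$ earns $1$ in every slot of $I$ in which any channel is $1$. So the user never gains on it, whatever the user does. If the tracks start on $a(t_1)$ and $E$ occurs, then by Lemma~\ref{lem:tracks} every block counted in (iv) is special. In each of them the user earns $0$ and $\pi_2$ earns at least $1$.

\emph{Step 5: the loss.} By \eqref{eq:lost} and Lemma~\ref{lem:tracks}, after averaging over the skeleton, the tracks start on $a(t_1)$ and $E$ occurs with probability at least $\eta2^{-L-3}\QQ(E)$. The expected lead of $\pi_2$ over the user is nonnegative before $s$, by Lemma~\ref{lem:gap}, and zero on $[s,t_1)$. With \eqref{eq:QE}, at $n=t_2-1<2Ks$ we obtain
\[
\E\big[Y^{\pi_2}(n)-Y^\pi(n)\big]\ge\eta2^{-L-3}c_3\cdot\frac{p^L}{2L}\cdot\frac sJ .
\]
The coefficient of $s$ does not depend on $s$, and the table is independent of the seed. This contradicts \eqref{eq:robust}.
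\end{IEEEproof}

\textbf{Remark 1:} Robustness cannot be dropped from Theorem~\ref{thm:lower}. If the tests, restarts and fallback are removed from Algorithm~\ref{alg}, the expected numbers of rule changes and of slots under the wrong rule are finite, so the strict regret is bounded. The unbounded regret in Theorem~\ref{thm:lower} is entirely the cost of guarding against model failure.

\textbf{Remark 2:} We do not claim that the meta-policy of~\cite{Dai} is robust. Theorem~\ref{thm:upper} shows that robustness can be added at the rate proved there. Theorem~\ref{thm:lower}(b) shows that for $N=3$ it cannot be added at the rate $O(\log n)$.

\section{Conclusion}
For two or three identical Markov channels with positive transition probabilities, we have determined the order of the strict regret that is compatible with sublinear worst-case regret against the two myopic rules. For nonzero correlation it is logarithmic, except with three negatively correlated channels, where it is exactly near-logarithmic. The exception is the one case in which the reward of the optimal rule can depend substantially on its starting channel.

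The lower bounds use an unknown horizon, positive transition probabilities, and a guarantee that is uniform over tables. We have not treated $N\ge4$. It also remains open how fast $G$ must grow when a particular rate of convergence in \eqref{eq:robust} is prescribed.

\appendices
\section{Proof of Lemma~\ref{lem:gap}}
Let $N=3$. Let $W_m(x_1,x_2,x_3)$ be the expected reward of $\pi^*$ over $m$ slots when the channels, listed in the order of the rule, have these beliefs. It is affine in each argument. After observing $1$ or $0$, the list becomes, respectively,
\begin{align*}
\pi_1:&\quad(p_{11},Tx_2,Tx_3)\ \text{ or }\ (Tx_2,Tx_3,p_{01}),\\
\pi_2:&\quad(Tx_3,Tx_2,p_{11})\ \text{ or }\ (p_{01},Tx_3,Tx_2).
\end{align*}
The new list is non-increasing whenever $x_2\ge x_3$, whatever $x_1$ is. Define
\begin{align*}
\alpha_m(x)&=W_m(x,1,0)-W_m(x,0,1),\\
\beta_m(x)&=W_m(1,0,x)-W_m(0,1,x).
\end{align*}
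Since $W_m$ is affine in each argument,
\begin{align*}
W_m(x,v,w)-W_m(x,w,v)&=(v-w)\alpha_m(x),\\
W_m(v,w,x)-W_m(w,v,x)&=(v-w)\beta_m(x).
\end{align*}
Conditioning on the first slot gives, for $\pi_1$,
\begin{align*}
\alpha_{m+1}(x)&=\lambda\big[x\alpha_m(p_{11})+(1-x)\beta_m(p_{01})\big],\\
\beta_{m+1}(x)&=1-\lambda x\,\alpha_m(p_{11}),
\end{align*}
and for $\pi_2$,
\begin{align*}
\alpha_{m+1}(x)&=|\lambda|\big[x\beta_m(p_{11})+(1-x)\alpha_m(p_{01})\big],\\
\beta_{m+1}(x)&=1-|\lambda|x\,\beta_m(p_{11}).
\end{align*}
Starting from $\alpha_0=\beta_0=0$, induction gives $0\le\alpha_m\le1$ and $1-|\lambda|\le\beta_m\le1$ for $m\ge1$.

Let the user's beliefs in slot $t$ be $x_1\ge x_2\ge x_3$, and put $m=n-t+1$. Sensing a channel and acting myopically afterwards has value $W_m$, with that channel first and the others in non-increasing order. Compared with $W_m(x_1,x_2,x_3)$, sensing the second channel loses $(x_1-x_2)\beta_m(x_3)$. Sensing the third loses
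\[
(x_2-x_3)\alpha_m(x_1)+(x_1-x_3)\beta_m(x_2).
\]
In both cases the loss is at least $(1-|\lambda|)g_t$. The expected losses telescope to $R(\bP,n)$.

For $N=2$, both rules satisfy $W_m(1,0)-W_m(0,1)=1$, because the two lists coincide after one slot. The same argument gives $R(\bP,n)=\Gamma([1,n])$.

\begin{thebibliography}{14}
\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{Dai} W. Dai, Y. Gai, B. Krishnamachari, and Q. Zhao, ``The non-Bayesian restless multi-armed bandit: A case of near-logarithmic strict regret,'' arXiv:1109.1533, 2011.
\bibitem{AuerChiang} P. Auer and C.-K. Chiang, ``An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits,'' in \emph{Proc. COLT}, 2016.
\bibitem{Zimmert} J. Zimmert and Y. Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
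\bibitem{Zhao} Q. Zhao, B. Krishnamachari, and K. Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol. 7, no. 12, 2008.
\bibitem{Ahmad} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 9, 2009.
\bibitem{Filippi} S. Filippi, O. Capp\'e, and A. Garivier, ``Regret bounds for opportunistic channel access,'' arXiv:0908.0319, 2009.
\bibitem{Ortner} R. Ortner, D. Ryabko, P. Auer, and R. Munos, ``Regret bounds for restless Markov bandits,'' in \emph{Proc. ALT}, 2012.
\bibitem{Barak} O. Barak, T. Gafni, S. Ginzach, and K. Cohen, ``Learning the myopic policy in restless bandits with unknown Markovian dynamics,'' arXiv:2612.03635, 2026.
\bibitem{Bubeck} S. Bubeck and A. Slivkins, ``The best of both worlds: Stochastic and adversarial bandits,'' in \emph{Proc. COLT}, 2012.
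\bibitem{Amir} I. Amir, G. Azov, T. Koren, and R. Livni, ``Better best of both worlds bounds for bandits with switching costs,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Ashutosh} K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan, ``Bandit algorithms: Letting go of logarithmic regret for statistical robustness,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{Hira} T. Hira, V. Boone, U. Ayesta, and I. M. Verloop, ``Learning in Markovian bandits with non-observable states and constrained decision epochs,'' arXiv:2606.27448, 2026.
\bibitem{FKT} U. Feige, T. Koren, and M. Tennenholtz, ``Chasing ghosts: Competing with stateful policies,'' in \emph{Proc. FOCS}, 2014; arXiv:1407.7635.
\end{thebibliography}

\end{document}
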